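# LOWER BOUNDS ON THE ORDER AND THE RESIDUAL OF THE ISOSPECTRAL MANIFOLD MODEL FOR STOCHASTIC INVERSE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric conjugate gradient method of Zhao, Jin, and Bai searches for a stochastic matrix among matrices whose real Schur form has normal diagonal blocks. We measure the cost of this restriction on the lists $\{1-\varepsilon^4\pm\mathrm i\varepsilon^5,\,-1+2\varepsilon^6,\,1\}$, which for small $\varepsilon$ are spectra of 4-by-4 stochastic matrices. Suppose that zeros are appended up to order $N$ and that the 2-by-2 block may have condition number $K$. Then the least residual in the maximum row sum norm is of exact order $\varepsilon^5/(K\sqrt N)$ while $K\sqrt N$ is below a small multiple of $1/\varepsilon$, and it vanishes for $K\sqrt N\ge3/\varepsilon$. The lower bound holds for every ordering of the blocks and for arbitrary additional eigenvalues in a fixed disc $|x|\le\rho<1$. Hence the original model needs $\Theta(\varepsilon^{-2})$ states for these four eigenvalues, which is exponential in their bit length. In contrast, one appended zero always suffices in the analogous model for nonnegative matrices, and it is sometimes necessary.

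**Key words.** inverse eigenvalue problem, stochastic matrix, real Schur form, isospectral manifold, lower bound

**AMS subject classifications.** 65F18, 15A18, 15A29, 15B51

## 1. Introduction

A real square matrix is stochastic if its rows are probability vectors. We call a list of $n$ complex numbers *realizable* if it is the spectrum of an $n$-by-$n$ stochastic matrix. The stochastic inverse eigenvalue problem (StIEP) asks for such a matrix.

Zhao, Jin, and Bai [13] treat the StIEP by minimizing the distance between the stochastic matrices and a set $\mathcal M(\Lambda)$ of matrices with the prescribed spectrum. The members of $\mathcal M(\Lambda)$ have a real Schur form whose 2-by-2 diagonal blocks are normal, and it is asserted in [13] that the two sets meet whenever the list is realizable. Steidl and Winkler [8] noticed that this assertion needs a proof. They proved it for $n=3$, left the general case open, and proposed an exact model in which each block is conjugated by a variable matrix in $SL(2)$. Wang, Zhao, and Bai [11] also admit nonnormal blocks, in the doubly stochastic case. Normal blocks are used for nonnegative matrices in [12].

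One can give the model more room by adding states, by admitting moderately nonnormal blocks, or by tolerating a residual. This leads to the following problem.

**Problem.** *Given a realizable list, how large must the order, the condition number of the blocks, or the residual be?*

Appending zeros is a classical device. Boyle and Handelman [1] characterized the lists that become spectra of nonnegative matrices in this way, and the inequalities of Johnson [5] and of Loewy and London [6] show that many zeros may be required. Those bounds concern realizability itself, so they give nothing for a list that is already realizable. Cronin and Laffey [2] showed that, in a fixed order, a spectrum can force a nontrivial Jordan block. We need a quantitative statement of this kind that survives both additional states and a nonzero residual.

In this paper, we solve the problem up to constant factors for the realizable lists

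$$\sigma_\varepsilon:=\{\lambda,\bar\lambda,r,1\},\qquad \lambda:=1-\varepsilon^4+\mathrm i\varepsilon^5,\qquad r:=-1+2\varepsilon^6, \tag{1.1}$$

with $\varepsilon$ small. Let a real $N$-by-$N$ matrix have these eigenvalues and $N-4$ others of modulus at most $\rho<1$. Let $\kappa$ be the condition number of its Schur block for $\lambda,\bar\lambda$, and let $\eta$ be its distance from the stochastic matrices in the maximum row sum norm. We prove that

$$\kappa\sqrt N\,(\eta+\varepsilon^6)\ \ge\ c\,\varepsilon^5,\qquad c=c(\rho)>0, \tag{1.2}$$

and that (1.2) is attained up to a constant factor.

The case $\kappa=1$, $\eta=0$ is incompatible with the assertion in [13], and it shows that no bounded number of additional states with such eigenvalues repairs the model. Over all realizable lists of four numbers, padded with zeros to order $N$, we show that the worst optimal Frobenius residual lies between constant multiples of $N^{-7/2}$ and $N^{-1}$. These bounds concern global minima, so they apply to every algorithm for the model. The row sums are responsible for this cost: in the nonnegative model of [12], the worst-case number of zeros needed is exactly one.

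Section 2 describes the model and a family of stochastic matrices. We prove the lower bound in section 3 and the upper bounds in section 4. Section 5 treats nonnegative matrices, and section 6 contains concluding remarks.

## 2. The model and a family of spectra

**2.1. Formulation.** We write $\|\cdot\|$ for the maximum norm and the operator norms it induces, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The vector of ones is $\mathbf e$, the unit vectors are $\mathbf e_j$, and $\odot$ is the entrywise product.

Given a self-conjugate list, let $\Lambda$ be block diagonal, with a block $\begin{bmatrix}a&b\\-b&a\end{bmatrix}$ for each nonreal pair $a\pm\mathrm ib$ and a 1-by-1 block for each real number. As in [13], the nonreal pairs come first unless stated otherwise. The set $\mathcal M(\Lambda)$ consists of all $P(\Lambda+V)P^T$ with $P$ orthogonal and $V$ strictly block upper triangular. The model [13, (2.3)] is equivalent to

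$$\min\ \|C-Z\|_F\quad\text{s.t.}\quad C\text{ is stochastic},\quad Z\in\mathcal M(\Lambda). \tag{2.1}$$

The minimum exists because one set is compact and the other is closed. For a list $\sigma$ padded with zeros to length $N$, we denote it by $\operatorname{res}_N(\sigma)$. The least $N$ with $\operatorname{res}_N(\sigma)=0$ is denoted by $\nu(\sigma)$.

For a real 2-by-2 matrix $B$ with eigenvalues $a\pm\mathrm ib$, $b>0$, we call

$$\kappa(B):=\|B-aI\|_2/b\ \ge 1$$

the *condition number of the block*. It equals one exactly when $B$ is normal. Every similarity that makes $B$ normal has spectral condition number at least $\kappa(B)$. Thus lower bounds on $\kappa(B)$ apply to the $SL(2)$ factors of [8].

**2.2. Basic properties.** We use two elementary facts. The second relies on the convex hull of the entries of an eigenvector, as in Dmitriev and Dynkin [3]. We denote this hull by $\operatorname{conv}z\subset\mathbb C$.

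LEMMA 2.1. *Let $z$ be an eigenvector of a real matrix $Z$ for $a+\mathrm ib$, $b>0$. Multiply $z$ by a unimodular number so that $z^Tz\ge0$, and write $z=u+\mathrm iv$. Then $Z$ has a real Schur form whose leading block $B$ satisfies $\kappa(B)=\|u\|_2/\|v\|_2$. This block is normal if and only if $z^Tz=0$.*

*Proof.* We have $u^Tv=0$ and $z^Tz=\|u\|_2^2-\|v\|_2^2$. Moreover, $Zu=au-bv$ and $Zv=bu+av$. In the basis $u/\|u\|_2$, $v/\|v\|_2$, the block is $\begin{bmatrix}a&\kappa b\\-b/\kappa&a\end{bmatrix}$ with $\kappa=\|u\|_2/\|v\|_2\ge1$. The Schur form can be completed with the remaining eigenvalues in any order. ∎

LEMMA 2.2. *Let $Zz=\mu z$, let $C$ be stochastic, and let $\mu w\in\operatorname{conv}z$. Then $Z$ and $C$ can be enlarged by one state so that $C$ remains stochastic, $C-Z$ is bordered by zeros, the spectrum of $Z$ gains a zero, and $(z^T,w)^T$ is an eigenvector of $Z$ for $\mu$.*

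*Proof.* Choose a probability vector $p$ with $p^Tz=\mu w$. Append the row $p^T$, and then a zero column, to both matrices. ∎

We call this operation *appending the value $w$*. If $z$ is an eigenvector of a stochastic matrix for $\mu\ne1$, then $0\in\operatorname{conv}z$, because a stationary distribution annihilates $z$.

**2.3. A family of stochastic matrices.** Let $0<\varepsilon\le1/10$ and $2\varepsilon\le\theta\le1/2$. Put $\tau:=\varepsilon^4$ and $x:=1-\varepsilon\theta\ge0.95$, and define

$$C_\theta:=\begin{bmatrix}0&1-\tau\varepsilon\theta&\tau\varepsilon\theta&0\\ 1-\tau\varepsilon\theta&0&\tau\varepsilon\theta&0\\ \tau(x-\varepsilon/\theta)&0&1-\tau x&\tau\varepsilon/\theta\\ \tau&0&0&1-\tau\end{bmatrix},\qquad z:=\begin{bmatrix}-\varepsilon\theta\\-\varepsilon\theta\\x-\mathrm i\varepsilon\\\mathrm i\theta\end{bmatrix}. \tag{2.2}$$

This is a three-state chain in which one state has been replaced by a cycle of length two, an instance of Šmigoc's construction [7].

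The matrix $C_\theta$ is stochastic, and multiplication gives $C_\theta z=\lambda z$ with $\lambda$ as in (1.1). By the trace, its fourth eigenvalue is $-1+\varepsilon^5\theta$. In particular, $C_{2\varepsilon}$ realizes $\sigma_\varepsilon$.

## 3. The lower bound

In this section, we prove (1.2). The eigenvalue near $-1$ forces a nearly periodic set of states on which the eigenvector for $\lambda$ almost vanishes. On the invariant plane of $\lambda$, a suitable power of the matrix then acts as an almost nonnegative 2-by-2 matrix. Such a matrix can rotate only if it is far from normal. Reading metastable sets from slow eigenvectors is a familiar idea (see, e.g., [4]), but we need estimates whose constants do not depend on $N$.

Fix $\rho\in(0,1)$. Let $Z$ be a real $N$-by-$N$ matrix whose eigenvalues are $\sigma_\varepsilon$ and $N-4$ numbers of modulus at most $\rho$. Let $C$ be stochastic, and put

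$$\eta:=\|C-Z\|,\qquad\delta:=\varepsilon^2+\eta/\varepsilon^4 .$$

Until Theorem 3.5, we assume that

$$\delta\le\varepsilon\quad\text{and}\quad N\le\varepsilon^{-2}. \tag{3.1}$$

Throughout, $\varepsilon$ is small in terms of $\rho$, and the constants in $O(\cdot)$ depend only on $\rho$. For vectors and matrices, $O(\cdot)$ refers to $\|\cdot\|$.

Let $\Pi_1$, $\Pi_r$, $\Pi_U$, and $\Pi_F$ be the real spectral projectors of $Z$ for $1$, for $r$, for $\{\lambda,\bar\lambda\}$, and for the remaining eigenvalues. The range of $\Pi_U$ is a plane $U$. On $U$ we write $Z=(\operatorname{Re}\lambda)I+(\operatorname{Im}\lambda)J$. Then $J^2=-I$, and $Z^k=(\operatorname{Re}\lambda^k)I+(\operatorname{Im}\lambda^k)J$ on $U$.

We use two time scales. Put $s:=(1-\rho)/2$, and fix $L\ge1$ with $(3/s)(1-s)^L\le1/2$. Let $t$ be the least even integer with $t\ge L\varepsilon^{-2}$, and let $\ell$ be the least odd integer with $\ell\ge\varepsilon^{-4}$. Then

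$$\operatorname{Re}\lambda^t=1+O(\varepsilon^2),\quad \operatorname{Im}\lambda^t=O(\varepsilon^3),\quad \lambda^\ell=\exp\big(-1+\mathrm i\varepsilon+O(\varepsilon^4)\big). \tag{3.2}$$

Since $\|Z^k-C^k\|\le(1+\eta)^k-1$, we also have

$$Z^k=C^k+O(\delta),\qquad |r|^k=1+O(\varepsilon^2),\qquad 0\le k\le t+4\ell. \tag{3.3}$$

Define $Y:=Z^\ell$ and

$$q(\xi):=(\xi-1)(\xi-r^\ell)(\xi-\lambda^\ell)(\xi-\bar\lambda^\ell).$$

Let $q_1$ and $q_r$ be the cubics that equal one at $1$ and at $r^\ell$, respectively, and vanish at the other three roots of $q$. As $\varepsilon\to0$, the roots tend to $1$, $-1$, $\exp(-1)$, $\exp(-1)$. Hence $q$, $q_1$, and $q_r$ have coefficients $O(1)$.

We use the following consequence of the Cayley–Hamilton theorem twice. On a normed space of dimension at most four, an operator of norm $O(1)$ whose determinant is bounded away from zero has an inverse of norm $O(1)$.

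We first control the additional eigenvalues.

LEMMA 3.1. *The four projectors are $O(1)$, and $Z^k\Pi_F=O(\delta)$ for $t\le k\le t+4\ell$. Moreover,*

$$q(Y)Z^t=O(\delta),\quad q_1(Y)Z^t=\Pi_1+O(\delta),\quad q_r(Y)Z^t=\Pi_r+O(\delta). \tag{3.4}$$

*Proof.* Let $T$ be the restriction of $Z$ to the complexified range of $\Pi_F$, and let $\mu_1,\dots,\mu_{N-4}$ be its eigenvalues. Newton interpolation gives

$$T^t=\sum_{j=0}^{N-5}\gamma_j\,(T-\mu_1I)\cdots(T-\mu_jI),$$

where $\gamma_j$ is the divided difference of $\xi^t$ at $\mu_1,\dots,\mu_{j+1}$. It is a sum of $\binom tj$ monomials of degree $t-j$ in these numbers. Since $\|T-\mu_jI\|\le3$, it follows from (3.1) that

$$\|T^t\|\le\sum_{j<N}\binom tj\rho^{t-j}3^j\le(3/s)^N(\rho+s)^t\le2^{-1/\varepsilon^2}\le\varepsilon^2 .$$

Put $\Pi:=I-\Pi_F$. On the four-dimensional range of $\Pi$, the operator $Z^t$ has norm $O(1)$ and determinant $1+O(\varepsilon^2)$. Its inverse is therefore $O(1)$, and

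$$\|\Pi\|\le O(1)\|Z^t\Pi\|\le O(1)\big(\|Z^t\|+\varepsilon^2(1+\|\Pi\|)\big).$$

For small $\varepsilon$ this gives $\Pi=O(1)$. Hence $Z^t\Pi_F=O(\varepsilon^2)$, and (3.3) extends this bound to the stated range of $k$.

Next, $\Pi_1=q_1(Y)\Pi$, $\Pi_r=q_r(Y)\Pi$, and $\Pi_U=\Pi-\Pi_1-\Pi_r$ are $O(1)$. Finally, (3.4) follows by writing $Z^t=Z^t\Pi+Z^t\Pi_F$ and using $q(Y)\Pi=0$ and $r^t=1+O(\varepsilon^2)$. ∎

Let $y$ be a real vector with $Zy=ry$ and $\|y\|=1$, and put $d_j:=1-|y_j|\ge0$. We now show that vectors in $U$ are small wherever $|y_j|$ is close to one.

LEMMA 3.2. *If $g\in U$ and $\|g\|\le1$, then $|g_j|=O(d_j+\delta)$ for every $j$.*

*Proof.* Choose $s_j\in\{1,-1\}$ with $s_jy_j=|y_j|$. For every $m$ we have $|y_m-(-1)^ks_j|=1-(-1)^ks_jy_m$. Thus, by (3.3), for $k\le t+4\ell$,

$$\sum_m(C^k)_{jm}\,|y_m-(-1)^ks_j|=1-|r|^k|y_j|+O(\delta)=d_j+O(\delta). \tag{3.5}$$

Together with (3.3), this shows that every vector $f=O(1)$ satisfies

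$$\big(Z^k(y\odot f)\big)_j=(-1)^ks_j(Z^kf)_j+O(d_j+\delta).$$

Combine these relations for $k=t,t+\ell,\dots,t+4\ell$ with the coefficients of $q$. Since $t$ is even and $\ell$ is odd, (3.4) yields

$$s_j\big(q(-Y)Z^tf\big)_j=\big(q(Y)Z^t(y\odot f)\big)_j+O(d_j+\delta)=O(d_j+\delta).$$

On $U$, the operator $q(-Y)Z^t$ has norm $O(1)$. Its determinant $|q(-\lambda^\ell)\lambda^t|^2$ has a positive limit as $\varepsilon\to0$. Hence $g=q(-Y)Z^tf$ for some $f\in U$ with $f=O(1)$, which proves the lemma. ∎

LEMMA 3.3. *Let $g\in U$ with $\|g\|\le1$, and let $f\in\mathbb R^N$ satisfy $|f_j|\le|g_j|$ for all $j$. Then*

$$Z^k\Pi_Uf=C^kf+O(\delta),\qquad t\le k\le t+4\ell .$$

*Proof.* Choose $j$ with $|y_j|=1$. Since $d_m\le|y_m\pm1|$, equation (3.5) gives $(C^kd)_j=O(\delta)$. By Lemma 3.2 and (3.3), it follows that $(Z^kf)_j=O(\delta)$ for $k\le t+4\ell$. By (3.4), the $j$th entries of $\Pi_1f$ and $\Pi_rf$ are therefore $O(\delta)$.

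The vector $\Pi_rf$ is a multiple of $y$, so $\Pi_rf=O(\delta)$. Since $C\mathbf e=\mathbf e$ and $q_1(1)=1$, equations (3.3) and (3.4) give $\Pi_1\mathbf e=\mathbf e+O(\delta)$. This vector spans the range of $\Pi_1$, so $\Pi_1f=O(\delta)$ as well. The assertion now follows from Lemma 3.1, (3.3), and

$$Z^k\Pi_Uf=Z^kf-\Pi_1f-r^k\Pi_rf-Z^k\Pi_Ff.\qquad∎$$

The next result is the main step.

PROPOSITION 3.4. *There is a constant $c_1=c_1(\rho)\in(0,1]$ such that the norm of $J$ on $(U,\|\cdot\|)$ is at least $c_1\varepsilon/\delta$.*

*Proof.* Since $\delta\ge\varepsilon^2$, we may assume that $\|J\|\le1/\varepsilon$. The function $g\mapsto\max_jg_j+\min_jg_j$ is continuous and odd on the unit sphere of the plane $U$, so it has a zero. Thus there are $g\in U$ and indices $j_1,j_2$ with

$$\|g\|=1,\qquad g_{j_1}=1,\qquad g_{j_2}=-1 .$$

Let $f_1$ and $f_2$ be the positive and negative parts of $g$. By (3.2), (3.3), and the bound on $\|J\|$,

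$$C^tf_1-C^tf_2=C^tg=g+O(\delta).$$

All entries of $C^tf_1$ and $C^tf_2$ lie in $[0,1]$. Hence, up to $O(\delta)$, their entries in positions $(j_1,j_2)$ are $(1,0)$ and $(0,1)$, respectively.

Put $u_k:=Z^t\Pi_Uf_k\in U$ for $k=1,2$, and let $X$ consist of rows $j_1,j_2$ of $[u_1,u_2]$. Lemma 3.3 gives $u_k=O(1)$ and $X=I+O(\delta)$. In particular, $u_1,u_2$ is a basis of $U$. Define $M$ by $J[u_1,u_2]=[u_1,u_2]M$. Reading off rows $j_1,j_2$ gives

$$M=O(\|J\|). \tag{3.6}$$

Write $\lambda^\ell=\alpha+\mathrm i\beta$. By (3.2) we have $\varepsilon/3\le\beta\le\varepsilon$, so $\beta M=O(1)$. Lemma 3.3 also gives $Z^\ell u_k=C^{t+\ell}f_k+O(\delta)$, and $C^{t+\ell}f_k$ is nonnegative. Therefore every entry of

$$X(\alpha I+\beta M)=\alpha I+\beta M+O(\delta)$$

is at least $-O(\delta)$. It follows that

$$M_{12}\ge-O(\delta/\varepsilon),\qquad M_{21}\ge-O(\delta/\varepsilon).$$

On the other hand, $M^2=-I$ implies $M_{12}M_{21}=-1-M_{11}^2\le-1$. One of these two entries is thus negative, with modulus $O(\delta/\varepsilon)$. The other is at least a positive constant times $\varepsilon/\delta$. Now apply (3.6). ∎

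We can now state the main result, which does not assume (3.1).

THEOREM 3.5. *For every $\rho\in(0,1)$ there are $c\in(0,1]$ and $\varepsilon_0\in(0,1/10]$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $N\ge4$. Let $Z\in\mathbb R^{N\times N}$ have the eigenvalues $\sigma_\varepsilon$ and $N-4$ further eigenvalues of modulus at most $\rho$. Let $B$ be the block for $\lambda,\bar\lambda$ in any real Schur form of $Z$. Then every stochastic matrix $C$ of order $N$ satisfies*

$$\|C-Z\|\ \ge\ \frac{c\,\varepsilon^5}{\kappa(B)\sqrt N}-\varepsilon^6 .$$

*Proof.* The assertion is equivalent to $\kappa(B)\sqrt N\,\delta\ge c\varepsilon$. If (3.1) fails, this holds with $c=1$. We therefore assume (3.1).

Let $P_B$ contain the two Schur vectors belonging to $B$, and let $E$ be the span of the preceding Schur vectors. Then $\Pi_UE=0$ and $U\subset E+\operatorname{range}P_B$. For $g\in U$ we thus have $g-P_BP_B^Tg\in E$, and so $g=\Pi_UP_BP_B^Tg$. Lemma 3.1 gives

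$$\|g\|\le O(1)\|P_B^Tg\|_2,\qquad \|P_B^Tg\|_2\le\sqrt N\,\|g\|.$$

Since $E$ is invariant, $P_B^TZg=BP_B^Tg$ on $U$. Consequently,

$$\|Jg\|\le O(1)\|P_B^TJg\|_2\le O(1)\,\kappa(B)\|P_B^Tg\|_2\le O(1)\,\kappa(B)\sqrt N\,\|g\|.$$

Proposition 3.4 completes the proof. ∎

COROLLARY 3.6. *Let $\Lambda$ have eigenvalues as in Theorem 3.5, with its blocks in any order. If $N\le c^2/(4\varepsilon^2)$, then the minimum in (2.1) is at least $c\,\varepsilon^5/(2N)$.*

*Proof.* Here $\kappa(B)=1$, so $\|C-Z\|\ge c\varepsilon^5/(2\sqrt N)$. Moreover, $\|C-Z\|\le\sqrt N\|C-Z\|_F$. ∎

We make two remarks.

- The bound holds at every iterate of [13, Algorithm 2.1] and along the flow [13, (2.10)], for every starting point.
- It persists for positive matrices. Changing $\Lambda$ to $\Lambda'$ with the same block structure changes the minimum by at most $\|\Lambda-\Lambda'\|_F$. The bound is at least $2\varepsilon^7$. Hence half of it remains when $\sigma_\varepsilon$ is replaced by the spectrum of the positive matrix $(1-\omega)C_{2\varepsilon}+\omega\,\mathbf e\mathbf e^T/4$ with $\omega=\varepsilon^7/2$.

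## 4. Upper bounds

In this section, we show that Theorem 3.5 is sharp, and we bound the cost for every realizable list of four numbers. We begin with a construction that is useful when the nonreal pair is close to the real axis.

LEMMA 4.1. *Let $\sigma=\{a\pm\mathrm ib,r_0,1\}$, $b>0$, be realizable, and pad it with zeros to length $N\ge4$. There are a stochastic $C$ and a matrix $Z\in\mathcal M(\Lambda)$ with $\|C-Z\|_F=\sqrt2\,b$. If $a\ge0$, they also satisfy $\|C-Z\|=b$.*

*Proof.* If $a\ge0$, take $u=\mathbf e_3$, $v=\mathbf e_4$, and

$$C=\begin{bmatrix}(1+r_0)/2&(1-r_0)/2&0&0\\(1-r_0)/2&(1+r_0)/2&0&0\\1-a&0&a&0\\1-a&0&0&a\end{bmatrix}.$$

If $a<0$, take $u=(\mathbf e_1-\mathbf e_3)/\sqrt2$ and $v=(\mathbf e_2-\mathbf e_4)/\sqrt2$, and let $C$ be the circulant with first row

$$\tfrac14\,(1+r_0+2a,\ 1-r_0,\ 1+r_0-2a,\ 1-r_0).$$

This matrix is stochastic because the sum of $\sigma$ is nonnegative.

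In both cases $C$ has spectrum $\{a,a,r_0,1\}$, with $Cu=au$ and $Cv=av$. Hence $Z:=C+b(uv^T-vu^T)$ has spectrum $\sigma$. Its eigenvector $z=u+\mathrm iv$ satisfies $z^Tz=0$ and $0\in\operatorname{conv}z$. Append the value zero $N-4$ times and apply Lemma 2.1. ∎

THEOREM 4.2. *Let $0<\varepsilon\le1/10$, $N\ge4$, and $K\ge1$. There are a stochastic matrix $C$ and a real matrix $Z$ such that $Z$ has the eigenvalues $\sigma_\varepsilon$ and $N-4$ zeros, $Z$ has a leading Schur block with $\kappa(B)\le K$, and*

$$\|C-Z\|\le\frac{10\,\varepsilon^5}{K\sqrt N}.$$

*If $K\sqrt N\ge3/\varepsilon$, one can take $Z=C$.*

*Proof.* If $K\sqrt N<10$, use Lemma 4.1. Otherwise put $\theta:=\max\{2\varepsilon,\,5/(K\sqrt N)\}\le1/2$, and start from $C_\theta$ and

$$Z_\theta:=C_\theta-\tfrac12\varepsilon^5(\theta-2\varepsilon)(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^T .$$

The correction annihilates $\mathbf e$ and the vector $z$ in (2.2). By the trace, $Z_\theta$ has spectrum $\sigma_\varepsilon$. The distance $\|C_\theta-Z_\theta\|=\varepsilon^5(\theta-2\varepsilon)$ obeys the required bound, and it vanishes if $K\sqrt N\ge3/\varepsilon$. It remains to choose $N-4$ values to append.

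The set $\operatorname{conv}z$ contains the triangle with vertices $0$, $x-\mathrm i\varepsilon$, and $\mathrm i\theta$. The line through the last two vertices has distance $\theta x/|x-\mathrm i(\varepsilon+\theta)|\ge\theta/2$ from the origin. Hence $\operatorname{conv}z$ contains all points of the first quadrant of modulus at most $\theta/2$.

The number $z^Tz$ has real part in $(0,1]$ and imaginary part $-2\varepsilon x$. Its argument is therefore $-\psi$ with $\varepsilon\le\psi<\pi/2$. Put $\zeta:=\exp(\mathrm i\psi/2)$ and $\zeta z=u+\mathrm iv$, as in Lemma 2.1. Then

$$\|u\|_2^2\le\|z\|_2^2\le2,\qquad \|u\|_2\|v\|_2\ge|u_3v_4-u_4v_3|=\theta x,$$

so $\|v\|_2^2\ge2\theta^2/5$.

Let $0\le s\le\theta/2$ and $w:=\mathrm is/\zeta$. Since $0<\arg\lambda<\psi/2$, the point $\lambda w$ lies in the first quadrant, and so in $\operatorname{conv}z$. Append $w$ exactly $N-4$ times. This leaves $\|u\|_2$ and $u^Tv$ unchanged and adds $(N-4)s^2$ to $\|v\|_2^2$.

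Increase $s$ from zero until the two norms are equal or $s=\theta/2$. In the first case $\kappa(B)=1$. In the second case $\|v\|_2^2\ge N\theta^2/10$, so $\kappa(B)\le5/(\theta\sqrt N)\le K$. ∎

We summarize the consequences for the original model.

THEOREM 4.3. *The following statements hold for problem (2.1).*

(i) *As $\varepsilon\to0$, we have $\nu(\sigma_\varepsilon)=\Theta(\varepsilon^{-2})$.*

(ii) *If $\sigma=\{a\pm\mathrm ib,r_0,1\}$, $b>0$, is realizable, then $\operatorname{res}_N(\sigma)=0$ for all $N\ge62/b$.*

(iii) *There is an absolute constant $c_2>0$ such that, for all $N\ge4$,*

$$c_2N^{-7/2}\le\sup_\sigma\ \operatorname{res}_N(\sigma)\le88\,N^{-1},$$

*where $\sigma$ ranges over the realizable lists of four numbers.*

*Proof.* Part (i) follows from Corollary 3.6 with $\rho=1/2$ and Theorem 4.2 with $K=1$.

For (ii), take a stochastic realization and an eigenvector $z$ for $\mu:=a+\mathrm ib$. Scale $z$ so that $\|z\|=1$ and one entry equals one. Let $\varphi:=\arg\mu$, $\zeta:=\exp(-\mathrm i\varphi)$, and $m:=2\lceil\pi/b\rceil$. Since $0\in\operatorname{conv}z$ and $\mu\zeta^{k+1}=|\mu|\zeta^k$, we may successively append $\zeta,\zeta^2,\dots,\zeta^m$.

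Note that $\min\{\varphi,\pi-\varphi\}\ge b$. If $\varphi\le2\pi/3$, the powers $1,\zeta,\dots,\zeta^m$ go around the unit circle in steps of at most $2\pi/3$. Otherwise the even powers do so. Hence the enlarged hull contains the disc of radius $1/2$ about zero.

The enlarged eigenvector satisfies $|z^Tz|\le m+4$. Appending $4(m+4)$ copies of a suitable $w$ with $|w|\le1/2$ therefore makes $z^Tz=0$. The order is now $5(m+4)\le62/b$, and any further states receive the value zero. Lemma 2.1 gives (ii).

For the lower bound in (iii), apply Corollary 3.6 with $\rho=1/2$ and $\varepsilon=\min\{\varepsilon_0,c/2\}/\sqrt N$. For the upper bound, real lists have residual zero by the Schur decomposition. For the other lists, either (ii) applies, or $b<62/N$ and Lemma 4.1 gives a residual below $88/N$. ∎

For $\varepsilon=2^{-k}$, the list $\sigma_\varepsilon$ has $O(k)$ bits and needs $\Theta(4^k)$ states. By (ii), the growth for realizable lists of four numbers with rational real and imaginary parts is at most exponential in the bit length.

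## 5. The model for nonnegative matrices

In this section, we drop the row sum constraint, as in [12]. An appended row may then be large, and a single row can correct all blocks.

THEOREM 5.1. *Let $A$ be a nonnegative $n$-by-$n$ matrix. Form $\Lambda$ from its spectrum and one additional zero, with the nonreal pairs first. Then $\mathcal M(\Lambda)$ contains a nonnegative matrix.*

*Proof.* Let $s$ be the number of nonreal pairs. The case $s=0$ follows from the Schur decomposition. Otherwise write $AX=XB$, where $X$ has $2s$ orthonormal columns and $B$ is block upper triangular. Its diagonal blocks $B_1,\dots,B_s$ carry the nonreal pairs in the prescribed order.

We claim that $\{X^Tp\mid p\ge0\}=\mathbb R^{2s}$. If not, separation gives a nonzero nonnegative vector in the range of $X$. The nonnegative vectors in this range form an $A$-invariant closed cone on which $A$ is injective. Brouwer's theorem then gives an eigenvector in the cone. This is impossible because $B$ has no real eigenvalue.

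Choose a real $T_j$ such that $T_jB_jT_j^{-1}$ is the $j$th block of $\Lambda$, and scale it to have least singular value one. Then $T_j^TT_j=I+v_jv_j^T$ for some $v_j\in\mathbb R^2$. Define successively

$$w_j:=\Big(1+\sum_{k<j}\|w_k\|_2^2\Big)^{1/2}v_j,$$

and stack these vectors into $w\in\mathbb R^{2s}$. The $j$th pivot in block Gaussian elimination of $I+ww^T$ is $I+v_jv_j^T$. Hence $I+ww^T=R^TR$, where $R$ is block upper triangular with diagonal blocks $T_j$.

Choose $p\ge0$ with $p^TX=w^TB$, and put

$$\widetilde A:=\begin{bmatrix}A&0\\p^T&0\end{bmatrix},\qquad \widetilde X:=\begin{bmatrix}X\\w^T\end{bmatrix}R^{-1}.$$

Then $\widetilde X^T\widetilde X=I$ and $\widetilde A\widetilde X=\widetilde X\,RBR^{-1}$. The diagonal blocks of $RBR^{-1}$ are the required ones. The remaining eigenvalues are real, so completing the Schur form gives $\widetilde A\in\mathcal M(\Lambda)$. ∎

To show that the zero cannot be omitted, we use the doubly stochastic matrices

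$$D:=\begin{bmatrix}0&1&0&0&0\\p&0&1-p&0&0\\0&0&p&1-p&0\\0&0&0&p&1-p\\1-p&0&0&0&p\end{bmatrix},\qquad0<p<1 .$$

The characteristic polynomial is $f(\xi)-(1-p)^4$, where $f(\xi):=(\xi^2-p)(\xi-p)^3$.

The inequality in the next proof is a case of the bound on the third coefficient due to Torre-Mayo et al. [9]. We derive it because we need its equality case. Traces are also used to force a transition pattern in [10].

LEMMA 5.2. *After a permutation similarity, every nonnegative matrix $A$ with the spectrum of $D$ has the form $\Delta D\Delta^{-1}$ with $\Delta$ positive diagonal.*

*Proof.* The first four power sums of the spectrum are those of the roots of $f$. Thus $E:=A-pI$ satisfies

$$\operatorname{tr}E=-2p,\qquad S:=\operatorname{tr}E^2=2p+2p^2,\qquad\operatorname{tr}E^3=4p^3-3pS .$$

Order the diagonal entries of $E$ as $-p\le x_1\le\dots\le x_5$, and write $x_1+x_2=-2a$. Then $0<a\le p$, and $x_j\ge-a$ for $j\ge3$.

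Put $w_{jk}:=A_{jk}A_{kj}$ and $R:=x_3^2+x_4^2+x_5^2$. We have $S=\sum_jx_j^2+2\sum_{j<k}w_{jk}$ and $x_1^3+x_2^3=4a^3-3a(x_1^2+x_2^2)$. Therefore

$$\operatorname{tr}E^3\ge\sum_jx_j^3+3\sum_{j<k}(x_j+x_k)w_{jk}\ge4a^3-3aS+2aR .$$

Since $S>4p^2$, the function $4a^3-3aS$ is strictly decreasing on $[0,p]$. Hence $a=p$, $R=0$, and equality holds throughout. It follows that $A$ has diagonal $(0,0,p,p,p)$, that $w_{12}=p$, and that all other $w_{jk}$ vanish.

These loops and this 2-cycle already account for $\operatorname{tr}A^3$ and $\operatorname{tr}A^4$. The digraph of $A$ therefore has no cycle of length three or four. It has a 5-cycle, since otherwise the characteristic polynomial would be $f$.

Any further arc between distinct vertices closes, with part of this 5-cycle, a cycle of length two, three, or four. It must therefore complete the 2-cycle on $\{1,2\}$. After relabeling, $A$ has the digraph and the cycle weights of $D$, which gives the diagonal similarity. ∎

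THEOREM 5.3. *For some $p\in(0,1)$, the set $\mathcal M(\Lambda)$ formed from the spectrum of $D$ contains no nonnegative matrix, whatever the order of the blocks.*

*Proof.* Let $p=5t^2/(3-2t)$ with $0.4\le t\le0.42$. The polynomial $f$ is nonpositive on $(-\infty,-\sqrt p]\cup[p,\sqrt p]$ and increasing on $[\sqrt p,\infty)$. Its maximum on $[-\sqrt p,p]$ is at $-t$, which is a simple zero of $f'$. Direct substitution gives

$$\frac{f(-t)}{(1-p)^4}=\frac{54\,t^5}{(3-5t)^4}.$$

This ratio increases through one at some $t_*\in(0.4,0.42)$. For $t<t_*$, the spectrum of $D$ thus consists of $1$ and two nonreal pairs. As $t\uparrow t_*$, exactly one pair $\mu,\bar\mu$ tends to $-t_*$.

An eigenvector for $\mu$ is

$$z=(m^3,\ \mu m^3,\ 1,\ m,\ m^2)^T,\qquad m:=(\mu-p)/(1-p).$$

In the limit, $m=-3t_*/(3-5t_*)\in(-1.4,-1.2)$ and $\mu m^3=(3-5t_*)/(2t_*)\in(1,1.25)$. The limiting entries are real, nonzero, and distinct. For $t$ slightly below $t_*$, all $z_j^2$ and all $(z_j-z_k)^2$ with $j\ne k$ therefore have positive real part.

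Suppose that a nonnegative $A$ with this spectrum has a Schur form with normal blocks. Passing to $A^T$ reverses the order of the blocks, so we may assume that the block for $\mu$ precedes the other 2-by-2 block. By Lemma 5.2, we may take $A=\Delta D\Delta^{-1}$.

If the block for $\mu$ is first, Lemma 2.1 gives $\sum_j\Delta_{jj}^2z_j^2=0$. Otherwise it is preceded only by the eigenvalue $1$. Lemma 2.1, applied to the compression of $A$ to $(\Delta\mathbf e)^\perp$, and Lagrange's identity then give

$$\sum_{j<k}\Delta_{jj}^2\Delta_{kk}^2(z_j-z_k)^2=0 .$$

Both sums have positive real part, which is a contradiction. ∎

## 6. Concluding remarks

For the lists $\sigma_\varepsilon$, we have determined up to constant factors how the order, the condition number of the Schur block, and the residual in the maximum row sum norm can be traded against each other. In order four, an exact solution of the model of [8] for these lists requires a factor with condition number at least a constant times $1/\varepsilon$. With normal blocks and appended zeros, it requires $\Theta(\varepsilon^{-2})$ states. For nonnegative matrices, one appended zero is sufficient and can be necessary.

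Two questions remain open. We have not determined the exact exponent in Theorem 4.3(iii), and we do not know whether the nonnegative model already needs the extra zero in order four.

## REFERENCES

[1] M. Boyle and D. Handelman, *The spectra of nonnegative matrices via symbolic dynamics*, Ann. of Math., 133 (1991), pp. 249–316.

[2] A. G. Cronin and T. J. Laffey, *The diagonalizable nonnegative inverse eigenvalue problem*, arXiv:1701.08651, 2017.

[3] N. Dmitriev and E. Dynkin, *On characteristic roots of stochastic matrices*, Izv. Akad. Nauk SSSR Ser. Mat., 10 (1946), pp. 167–184.

[4] B. Gaveau and L. S. Schulman, *Theory of nonequilibrium first-order phase transitions for stochastic dynamics*, J. Math. Phys., 39 (1998), pp. 1517–1533.

[5] C. R. Johnson, *Row stochastic matrices similar to doubly stochastic matrices*, Linear Multilinear Algebra, 10 (1981), pp. 113–130.

[6] R. Loewy and D. London, *A note on an inverse problem for nonnegative matrices*, Linear Multilinear Algebra, 6 (1978), pp. 83–90.

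[7] H. Šmigoc, *The inverse eigenvalue problem for nonnegative matrices*, Linear Algebra Appl., 393 (2004), pp. 365–374.

[8] G. Steidl and M. Winkler, *A new constrained optimization model for solving the nonsymmetric stochastic inverse eigenvalue problem*, arXiv:2004.07330, 2020.

[9] J. Torre-Mayo, M. R. Abril-Raymundo, E. Alarcia-Estévez, C. Marijuán, and M. Pisonero, *The nonnegative inverse eigenvalue problem from the coefficients of the characteristic polynomial. EBL digraphs*, Linear Algebra Appl., 426 (2007), pp. 729–773.

[10] B. Verbeken and V. Ginis, *Spectra of stochastic matrices with a Toeplitz interior*, arXiv:2610.42072, 2026.

[11] Y. Wang, Z. Zhao, and Z.-J. Bai, *Riemannian Newton-CG methods for constructing a positive doubly stochastic matrix from spectral data*, arXiv:2006.13439, 2020.

[12] Z. Zhao, Z.-J. Bai, and X.-Q. Jin, *A Riemannian inexact Newton-CG method for nonnegative inverse eigenvalue problems: Nonsymmetric case*, arXiv:1706.03480, 2017.

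[13] Z. Zhao, X.-Q. Jin, and Z.-J. Bai, *A geometric nonlinear conjugate gradient method for stochastic inverse eigenvalue problems*, SIAM J. Numer. Anal., 54 (2016), pp. 2015–2035.
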